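# Unit Norm Projections for Compressed Sensing Exist up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Compressed Sensing (CS), a projection $P\in\mathbb R^{m\times d}$ is often adapted to a dictionary $D\in\mathbb R^{d\times n}$ by lowering the mutual coherence of $PD$. The ideal model of Lu, Li and Lin does this under the constraint that every column of $PD$ has unit norm. We ask when this constraint can be met. Classical rank reduction covers $n$ up to about $m^2/2$. We show that for a dictionary with random unit columns the threshold is asymptotically the parameter count $md-\binom m2$, for all $m$ from $C\log^4d$ to $d-1$. Below the threshold, the norms can be kept exactly while the coherence is $O(\sqrt{\log d/m})$. The same holds for Gaussian dictionaries when $m=o(d)$. In particular, for $d\log^4 d\ll n\le d^2/2$, the least dimension in which a linear map preserves the lengths of $n$ random vectors is $(1+o(1))(d-\sqrt{d^2-2n})$.

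## 1. Introduction

CS acquires a signal $x\in\mathbb R^d$, sparse in a dictionary $D=[\mathbf d_1,\dots,\mathbf d_n]$, through $m$ linear measurements $Px$. Recovery is guaranteed when the columns of $PD$ are sufficiently far from parallel [2].

**Definition 1.** For a matrix $M$ with nonzero columns $M_i$, the mutual coherence is $\mu(M)=\max_{i\ne j}|M_i^TM_j|/(\|M_i\|\|M_j\|)$.

Elad [3] proposed to choose $P$ so as to lower $\mu(PD)$. Lu, Li and Lin [1, Section 3] formulate this task as the ideal model
$$\min_{P\in\mathbb R^{m\times d}}\ \|(PD)^T(PD)-I\|_\infty\quad\text{s.t.}\quad\|P\mathbf d_i\|=1,\ i=1,\dots,n,\tag{1}$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Their DMCM-P model approximates (1). It replaces $PD$ by a matrix $M$ with unit columns and adds the penalty $\frac1{2\beta}\|M-PD\|_F^2$.

For a free matrix, unit columns are only a normalization. For $PD$ they are $n$ quadratic equations, since $P$ cannot rescale the columns separately. So it is natural to ask: *how many measurements does (1) need in order to be feasible, and can the coherence still be low at that point?*

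The equations involve $P$ only through $Y=P^TP$. The positive semidefinite $d\times d$ matrices of rank at most $m$ form a set of dimension
$$N(m)=md-\binom m2 .$$
Generically this limits the number of equations. However, such a count does not show that real solutions exist.

We study two random dictionaries. Let $g_1,\dots,g_n$ be independent $\mathcal N(0,I_d/d)$ vectors. The *Gaussian dictionary*, which is used in the experiments of [1], has columns $g_i$. The *spherical dictionary* has columns $g_i/\|g_i\|$.

### 1.1. Related Work

#### 1.1.1. The Bound of Barvinok and Pataki

If $n$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $\binom{r+1}2\le n$ [4, 5]. Thus (1) is feasible for the spherical dictionary when $m\ge\sqrt{2n}$. The same scale appears in landscape theorems for low rank factorizations and quadratic networks [7, 8], while the count $N(m)$ is known as a necessary condition [6]. These bounds on $n$ differ by a factor of about $2d/m-1$. They give no control of the coherence.

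#### 1.1.2. The Ellipsoid Fitting Theorems

For the Gaussian dictionary and $m=d$, feasibility of (1) is the ellipsoid fitting problem [9]. It was solved for $n\le cd^2$ in [10] and parallel works. The threshold $d^2/4$ was recently established in [11, 12, 13]. These thresholds concern solutions of unrestricted rank. Applied to the first $m$ coordinates, they give feasibility only for $n$ up to about $m^2/4$.

#### 1.1.3. The Algorithm of Montanari and Subag

Montanari and Subag [14] solve random real homogeneous systems with nearly as many equations as unknowns. They use directions that keep the equations fixed to first order and lower the error at second order. We borrow this idea. However, their equations are rotation invariant Gaussian polynomials. An equation of (1) has $md$ unknowns and only $d$ random numbers, so their analysis does not apply.

Beyond these works, the Johnson–Lindenstrauss lemma, whose sharp form is given in [15], preserves norms only approximately.

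### 1.2. Contributions

We write w.h.p. for "with probability tending to one as $d\to\infty$".

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ such that the following hold.*

*(i) If $m<d$ and $n>N(m)$, then (1) is almost surely infeasible for both dictionaries.*

*(ii) Let $D$ be spherical, $C\log^4d\le m\le d$ and $n\le(1-\varepsilon)N(m)$. Then w.h.p. there is $P\in\mathbb R^{m\times d}$ such that all columns of $PD$ have norm exactly one and*
$$\mu(PD)\le C\sqrt{\frac{\log d}{m}}.$$

*(iii) If moreover $m/d\to0$, then (ii) also holds for the Gaussian dictionary.*

Part (i) is the standard count. To our knowledge, (ii) and (iii) are new even without the coherence bound. For $n\ge2m$, that bound is within a factor $O(\sqrt{\log d})$ of the Welch bound [16].

The proof has two parts. Section 2 shows that every candidate $P$ has many directions which preserve the column norms to first order. Section 3 uses them to show that the local minimizers of a penalized model have low rank.

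## 2. Norm Preserving Direction Construction

From now on, $\mathbf d_i=g_i/\|g_i\|$, $D$ is the spherical dictionary and $d$ is large. Positive constants $c,C$ depend only on $\varepsilon$ and may change between lines. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_j$ is the $j$-th largest singular value. A subspace and its orthogonal projector share one letter.

Adding columns only makes the task harder, so we take $n=\lfloor(1-\varepsilon)N(m)\rfloor$. We assume $m\ge C\log^4d$ and put
$$q=\lfloor(1-\varepsilon/4)m\rfloor,\qquad\eta=\varepsilon/32 .$$
Since $N(q)\ge\frac qmN(m)$ and $N(m)\ge md/2$, we have
$$d-q\ge8\eta d,\qquad n\le q(d-q)+\binom{q+1}2-8\eta qd,\qquad md/5\le n\le md.\tag{2}$$
Let $K$ be the Gram matrix of the matrices $Q_i=\mathbf d_i\mathbf d_i^T-I/d$. W.h.p.,
$$\tfrac12\le\|g_i\|\le2\ \ \forall i,\quad \tfrac n{2d}I\preceq DD^T\preceq\tfrac{2n}dI,\quad\mu(D)\le C\sqrt{\tfrac{\log d}d},\quad\|K-I\|\le \tfrac{C\sqrt n}d.\tag{3}$$
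The first three estimates are standard, and the last is [10, Lemma 2.1]. We always work on this event.

**Proposition 1.** *W.h.p. the following holds simultaneously for all*

- *$P\in\mathbb R^{q\times d}$ of rank $q$ with $\max_i\|P\mathbf d_i\|<2$,*
- *integers $1\le\rho\le\eta d$ and subspaces $V\subset\ker P$ of dimension $d-q-\rho$,*
- *subspaces $F\subset V$ with $\dim F\le\rho$ or $F=V$.*

*There are a centered Gaussian $q\times d$ matrix $W$ and numbers $\alpha\in[c,1]$, $\alpha'\in[0,C\dim F/d]$ such that:*

*(a) $\langle P\mathbf d_i,W\mathbf d_i\rangle=0$ for all $i$, and $W$ vanishes on $\ker P\cap V^\perp$.*

*(b) $\mathbb E\,(\mathbf d_i^T(P^TW+W^TP)\mathbf d_j)^2\le C$ for all $i,j$.*

*(c) With $\delta_\rho=C\sqrt{\log d/\min(\rho,m)}$, every symmetric $S$ with range in $V$ satisfies*
$$\Big|\tfrac1q\mathbb E\operatorname{tr}(WSW^T)-\alpha\operatorname{tr}(FS)-\alpha'\operatorname{tr}S\Big|\le\delta_\rho\,(\|S\|_*+\rho\|S\|).$$

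The expectations are over $W$ only. So we may avoid any $\rho$ directions of $\ker P$, favor any other $\rho$ directions, and spread the remaining motion almost evenly. The proof is in the Appendix. Its main difficulty is that $P$ may be very ill conditioned. We handle this by a one-sided variant of the scaling of Barthe and Forster [17, 18].

## 3. Unit Norm and Low Coherence Based Projection

Let $Y_0$ be a symmetric matrix near $I$. We look for a low rank $Y\succeq0$ that gives each $\mathbf d_i$ the same length as $Y_0$ does. Fix an even integer $p\in[\log d+2,\log d+4]$. For a constant $\lambda$, define
$$\tau=\sqrt{\lambda p/q},\qquad\phi(Y)=\sum_{i\ne j}\Big(\frac{\mathbf d_i^T(Y-Y_0)\mathbf d_j}{\tau}\Big)^p,$$
$$\Psi(Y)=\phi(Y)+\frac1{2\beta}\sum_i\big(\mathbf d_i^T(Y-Y_0)\mathbf d_i\big)^2 .$$
As in [1], the penalty parameter $\beta$ will tend to zero. We also allow a positive semidefinite correction $E$ and charge for its trace:
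$$\min_{P\in\mathbb R^{q\times d},\ E\succeq0}\ \operatorname{tr}E+\Psi(P^TP+E).\tag{4}$$

**Theorem 2.** *There are constants $\lambda,c,C$ such that, for $m\ge C\log^4d$, the following holds w.h.p. For all $0<\beta\le1/(4d)$ and all $Y_0$ with*
$$\|Y_0-I\|\le c/\log(2d/m),\tag{5}$$
*every local minimizer of (4) with value at most $2d$ satisfies $\operatorname{rank}(P^TP+E)\le m$.*

Note that we do not need $E=0$. It is enough that $E$ fits into the $m-q$ spare rows. For the Gaussian dictionary we use the following choice of $Y_0$, a quantitative form of the identity perturbation construction in [10].

**Proposition 2.** *If $m/d\to0$, then w.h.p. some $Y_0$ satisfies (5), $g_i^TY_0g_i=1$ for all $i$, and $|\mathbf d_i^TY_0\mathbf d_j|\le C\sqrt{\log d/d}$ for $i\ne j$.*

Both results are proved in the Appendix.

**Proof of Theorem 1.** (i) Let $\mathcal D$ be the space of dictionaries, either $(S^{d-1})^n$ or $(\mathbb R^d)^n$. For singular $Y$, the equation $x^TYx=1$ defines a subset of codimension at least one in the sphere and in $\mathbb R^d$. So the feasible pairs of a matrix $Y$ and a dictionary form a semialgebraic set of dimension at most $N(m)+\dim\mathcal D-n<\dim\mathcal D$. Its projection to $\mathcal D$ has measure zero.

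(ii) and (iii). Take $Y_0=I$ for (ii), and take $Y_0$ from Proposition 2 for (iii). The objective of (4) is coercive since $DD^T\succ0$. Its value at $(0,Y_0)$ is at most $2d$. So a global minimizer gives $Y_\beta\succeq0$ of rank at most $m$ with $\Psi(Y_\beta)\le2d$.

These matrices stay bounded as $\beta\to0$. A limit point $Y\succeq0$ has rank at most $m$ and satisfies
$$\mathbf d_i^TY\mathbf d_i=\mathbf d_i^TY_0\mathbf d_i,\qquad|\mathbf d_i^T(Y-Y_0)\mathbf d_j|\le(2d)^{1/p}\tau\le C\sqrt{\log d/m}.$$
Any $P\in\mathbb R^{m\times d}$ with $P^TP=Y$ has the required properties. ∎

## 4. Comparing the Number of Measurements

Let $m^*$ be the least $m$ for which (1) is feasible for the spherical dictionary.

**Corollary 1.** *If $n/(d\log^4d)\to\infty$ and $n\le d^2/2$, then w.h.p. $m^*=(1+o(1))(d-\sqrt{d^2-2n})$.*

Indeed, $N(m)=(1+O(1/d))(md-m^2/2)$, and $m=d$ is always feasible. The inverse of $m\mapsto md-m^2/2$ is $x\mapsto2x/(d+\sqrt{d^2-2x})$. It changes by a factor $1+O(\sqrt\varepsilon)$ when $x\le d^2/2$ changes by a factor $1+O(\varepsilon)$. So the corollary follows from Theorem 1. The table compares the leading terms.

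| $n$ | Barvinok–Pataki upper bound | True value $m^*$ |
|---|---|---|
| $d^{3/2}$ | $\sqrt2\,d^{3/4}$ | $d^{1/2}$ |
| $0.02\,d^2$ | $0.2\,d$ | $0.0202\,d$ |
| $0.32\,d^2$ | $0.8\,d$ | $0.4\,d$ |

Theorem 1 also describes DMCM-P. Under (ii) or (iii), its optimal value is $O(\sqrt{\log d/m})$ for every $\beta$. Under (i), the compact set of matrices with unit columns has positive distance from the linear space $\{PD\}$. Then the optimal value grows like $1/\beta$, and $M-PD$ cannot tend to zero.

## 5. Conclusions

For random dictionaries, the unit norm constraint of the ideal model can be met almost up to the parameter count, and with low coherence.

Several questions remain. First, we do not treat $m<C\log^4d$ or the window $n=(1-o(1))N(m)$. Second, the threshold for Gaussian dictionaries with $m$ proportional to $d$ is open. It cannot always be $N(m)$, since it is at most about $d^2/4$ [11, 12, 13]. Third, Theorem 2 covers local minimizers, but we give no bound on the time needed to find one.

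## Appendix

We use the following result of Bandeira, Boedihardjo and van Handel.

**Proposition 3** [19, Theorem 2.1 and (1.11)]. *Let $X=X_0+\sum_a\xi_aX_a$, with symmetric $M\times M$ coefficients and independent standard Gaussians $\xi_a$. Let $\sigma^2=\|\sum_aX_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Put*
$$X_{\rm free}=X_0\otimes1+\sum_aX_a\otimes(l_a+l_a^*),$$
*where the $l_a$ are free creation operators, so that $l_a^*l_b=\delta_{ab}$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}\log^{3/4}M+vt)$ of the spectrum of $X_{\rm free}$. If $X_0=0$, then $\mathbb E\|X\|\le C(\sigma+v\log^{3/2}M)$.*

### A. Proof of Theorem 2

We work on the event of Proposition 1. Let $(P,E)$ be a local minimizer with value at most $2d$. Write $Y=P^TP+E$, $S=\nabla\Psi(Y)$, $\phi=\phi(Y)$ and $\gamma=\|Y_0-I\|\le1/3$. Since $\beta\le1/(4d)$, we have $\|P\mathbf d_i\|^2\le\mathbf d_i^TY_0\mathbf d_i+1<4$.

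**First order conditions.** These are
$$PS=0,\qquad S\succeq-I,\qquad SE=-E.$$
Let $1\ge s_1\ge\dots\ge s_d\ge0$ be the eigenvalues of the negative part of $S$. Put $a(\rho)=\sum_{j\le\rho}s_j$ and $\nu=a(d)$. Then $\operatorname{rank}E\le\nu$, so it suffices to prove $\nu\le\varepsilon m/4$.

We have $\langle S,Y\rangle=-\operatorname{tr}E\le0$. By homogeneity, $\langle S,Y-Y_0\rangle\ge p\phi$. Hence $\operatorname{tr}S\le\gamma\|S\|_*-p\phi$. Since $\|S\|_*=2\nu+\operatorname{tr}S$, we obtain
$$\|S\|_*\le3\nu,\qquad\operatorname{tr}S\le3\gamma\nu-p\phi.\tag{6}$$

**Second order condition.** For every $W$, with $\Delta=P^TW+W^TP$,
$$2\operatorname{tr}(WSW^T)+\nabla^2\Psi(Y)[\Delta,\Delta]\ge0.$$
If $P^Tv=0$ for some $v\ne0$, the choices $W=vw^T$ give $S\succeq0$ and $\nu=0$. So assume $\operatorname{rank}P=q$, and let $W$ come from Proposition 1.

By (a), the term with $\beta$ does not contribute to the Hessian. Write $\phi=\sum t_{ij}^p$. Splitting at $|t_{ij}|=e^{-4}$ gives $\sum t_{ij}^{p-2}\le e^8\phi+1$. Hence (b) yields
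$$0\le\tfrac1q\mathbb E\operatorname{tr}(WSW^T)+\tfrac C\lambda\,p(\phi+1).\tag{7}$$

**One scale.** For a small constant $\zeta$, let $\rho_0$ be the largest power of two not exceeding $\zeta m/\log(2d/m)$. Then $p\le\rho_0\le\min(m,\eta d)$. Let $\rho\in[\rho_0,\eta d]$ be a power of two.

The range of $S$ lies in $\ker P$. Take an orthonormal eigenbasis of $S$ on $\ker P$, remove the $\rho$ vectors with the largest eigenvalues, and let $V$ be the span of the others. Form $S'$ from $VSV$ by adding $s_j$ to the $j$-th lowest eigenvalue on $V$, for $j\le\rho/2$. By (a), $\operatorname{tr}(WSW^T)\le\operatorname{tr}(WS'W^T)$.

Removing the largest eigenvalues does not increase the average eigenvalue. So (6) gives
$$\|S'\|_*\le3\nu,\qquad\|S'\|\le3\nu/\rho,\qquad\operatorname{tr}S'\le3\gamma\nu+a(\rho/2)-p\phi/2.$$
By (7) and (c), for every allowed $F$,
$$0\le\alpha\operatorname{tr}(FS')+\alpha'\operatorname{tr}S'+6\delta_{\rho_0}\nu+\tfrac C\lambda\,p(\phi+1).\tag{8}$$

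Put $\theta=\rho_0+(\gamma+\delta_{\rho_0})\nu$. First take $\rho=\rho_0$ and $F=V$. Then (8) reads $cp\phi\le C\theta+\frac C\lambda p(\phi+1)$. We fix $\lambda$ large and conclude that $p(\phi+1)\le C\theta$.

Next, for general $\rho$, let $F$ be spanned by those of the $\rho$ lowest eigenvectors whose eigenvalues are negative. Then $\operatorname{tr}(FS')=a(\rho/2)-a(\rho)$ and $\alpha'\le C\rho/d$. So (8) gives
$$a(\rho)\le(1+C\rho/d)\,a(\rho/2)+C\theta.$$

**All scales.** We iterate from $a(\rho_0)\le\rho_0$ up to the largest power of two $\rho_1\le\eta d$. The product of the factors $1+C\rho/d$ is bounded, and $a(\rho_1)\ge\nu\rho_1/d$. Therefore
$$\nu\le CL\big(\rho_0+(\gamma+\delta_{\rho_0})\nu\big),\qquad L=\log(d/\rho_0)\le C\log(1/\zeta)\log(2d/m),$$
where the constants do not depend on $\zeta$.

Choose $\zeta$ so that $CL\rho_0\le\varepsilon m/8$. Then choose $c$ in (5) so that $CL\gamma\le1/4$. Finally, $L\delta_{\rho_0}=O(\log^2d/\sqrt m)$, so $CL\delta_{\rho_0}\le1/4$ when $m/\log^4d$ is large enough. It follows that $\nu\le\varepsilon m/4$. ∎

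### B. Four Lemmas

For $y_1,\dots,y_n\in\mathbb R^q$, let $\mathcal Y_y$ map a symmetric $q\times q$ matrix $H$ to $(y_i^THy_i)_{i\le n}$. Put
$$h=\max\Big\{0,\ \Big\lceil\min\big(n,\tbinom{q+1}2\big)-\eta qd\Big\rceil\Big\}.$$
Note that $h>0$ implies $q\ge\eta d$. For $1\le\rho\le\eta d$, put $k=d-q-\rho$ and $\ell=n-h$. By (2),
$$k\ge7\eta d,\qquad1\le\ell\le q(k-6\eta d).\tag{9}$$

**Lemma 1.** *Let $h>0$, and let the $y_i$ be independent $\mathcal N(0,I_q/d)$. The probability that $\max_i\|y_i\|\le2$ and $\sigma_h(\mathcal Y_y)<c$ is at most $e^{-cd^3}$.*

*Proof.* Let $r=\lfloor\eta qd/4\rfloor\ge cd^2$ and $n'=\min(n,\binom{q+1}2)-r$. For $i\le n'$, condition on $y_1,\dots,y_{i-1}$. Let $f(y)$ be the Frobenius distance from $yy^T$ to the span of the $y_jy_j^T$, $j<i$. This span has codimension at least $r$, and $\mathbb E(y_i^THy_i)^2\ge2\|H\|_F^2/d^2$. Hence $\mathbb Ef(y_i)^2\ge c$.

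The function $f$ is homogeneous of degree two. On the unit sphere it is 2-Lipschitz and at most one. Concentration on the sphere and concentration of $\|y_i\|$ give $f(y_i)\ge c$, except with probability $e^{-cd}$. So at most $r$ indices fail, except with probability $2^ne^{-cdr}$.

The Gram matrix of the remaining $y_iy_i^T$, $i\le n'$, has determinant at least $c^n$ and trace at most $16n$. If $r$ of its eigenvalues were below $c'$, its determinant would be at most $(c')^re^{16n}$. This is impossible for small $c'$, since $n\le Cr$. So at least $n'-2r\ge h$ eigenvalues are at least $c'$. ∎

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^q$, with any $q$ of them linearly independent. Let $\mathcal R\subset\mathbb R^n$ be a subspace of dimension $\ell$, and let $\kappa>\lceil\ell/q\rceil$. There is a matrix $0\prec\Gamma\preceq I$ with $\operatorname{rank}(I-\Gamma)\le\ell/\kappa$ and*
$$\sum_i\Lambda_{ii}u_iu_i^T\preceq\kappa I.$$
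*Here $w_i=\|\Gamma^{1/2}x_i\|$, $u_i=\Gamma^{1/2}x_i/w_i$, and $\Lambda$ is the projector onto $\operatorname{diag}(w)\mathcal R$.*

*Proof.* Let the columns of $R$ be a basis of $\mathcal R$. Over $0\prec\Gamma\preceq I$, minimize
$$\log\det\big(R^T\operatorname{diag}(x_i^T\Gamma x_i)R\big)-\kappa\log\det\Gamma.$$
By the Cauchy–Binet formula, the first determinant is at least a fixed positive multiple of a product of $\ell$ distinct factors $x_i^T\Gamma x_i$. Split them into $\lceil\ell/q\rceil$ groups of size at most $q$. By Hadamard's inequality, the product over a group of size $q$ is at least a fixed positive multiple of $\det\Gamma$. The same holds for a smaller group, since it can be completed by bounded factors. So the objective tends to $+\infty$ as $\det\Gamma\to0$, and a minimizer exists.

The gradient is $Z=\sum_i\Lambda_{ii}x_ix_i^T/w_i^2-\kappa\Gamma^{-1}$. Optimality gives $Z\preceq0$ and $Z(I-\Gamma)=0$. Thus
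$$\Gamma^{1/2}Z\Gamma^{1/2}=\sum_i\Lambda_{ii}u_iu_i^T-\kappa I$$
is negative semidefinite and vanishes on the range of $I-\Gamma$. Taking the trace on that range gives $\kappa\operatorname{rank}(I-\Gamma)\le\operatorname{tr}\Lambda=\ell$. ∎

The next lemma is a form of Wedin's perturbation bound [20].

**Lemma 3.** *Let $J'$ have rank $\ell$, and let $\Pi'$ be the projector onto its kernel. Let $\Pi$ be a projector of the same rank as $\Pi'$ with $(J'+J_1+J_2)\Pi=0$. Then*
$$\|\Pi-\Pi'\|_F^2\le2\operatorname{rank}J_1+2\|J_2\|_F^2/\sigma_\ell(J')^2.$$

*Proof.* The left side equals $2\|(I-\Pi')\Pi\|_F^2$. The range of $\Pi$ has an orthonormal basis in which all but at most $\operatorname{rank}J_1$ vectors $x$ satisfy $J_1x=0$. For these, $\sigma_\ell(J')\|(I-\Pi')x\|\le\|J'x\|=\|J_2x\|$. Sum the squares. ∎

Call $(u,\Lambda)$ *balanced* if $u_1,\dots,u_n\in\mathbb R^q$ are unit vectors, $\Lambda$ is a projector of rank $\ell$, and $\sum_i\Lambda_{ii}u_iu_i^T\preceq(k-\eta d)I$. For $z_1,\dots,z_n\in\mathbb R^k$, define
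$$J(u,\Lambda,z):\ \mathbb R^{q\times k}=\mathbb R^q\otimes\mathbb R^k\to\mathbb R^n,\qquad B\mapsto\Lambda\,(u_i^TBz_i)_{i\le n}.$$
Let $\mathcal A=\{A\in\mathbb R^{q\times q}:\|A\|\le1,\ \|A\|_F^2\ge\eta q\}$. For $A\in\mathcal A$ and projectors $F,F'$ on $\mathbb R^k$, put
$$f(\Pi)=\|(A\otimes F')\,\Pi\,(I\otimes F)\|_F .$$
On projectors, this function is 1-Lipschitz in the Frobenius norm and at most $\sqrt{q\operatorname{tr}F'}$.

**Lemma 4.** *Fix a balanced $(u,\Lambda)$ and $A\in\mathcal A$. Let the $z_i$ be independent $\mathcal N(0,I_k/d)$, and let $\Pi_z$ be the projector onto the kernel of $J=J(u,\Lambda,z)$. There are $\alpha\in[c,1]$ and $b\in[0,C/d]$ such that, for all $F,F'$,*
$$\mathbb Ef(\Pi_z)^2=q\big(\alpha\operatorname{tr}(FF')+b\operatorname{tr}F\operatorname{tr}F'\big).\tag{10}$$
*Moreover, for each $F,F'$, the following set has probability at least $1/2$:*
$$\mathcal G=\big\{z:\ \sigma_\ell(J)\ge c,\ \ |f(\Pi_z)-(\mathbb Ef(\Pi_z)^2)^{1/2}|\le1\big\}.$$

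*Proof.* First we show that $\sigma_\ell(J)\ge c$ with probability at least $1-e^{-cd}$. This step uses only the weaker bound $\sum_i\Lambda_{ii}u_iu_i^T\preceq(k-\eta d/2)I$. Identify the range of $\Lambda$ with $\mathbb R^\ell$, and write $J=\sum_a\xi_aJ_a$. Then
$$\sum_aJ_aJ_a^T=\frac kdI,\qquad\sum_aJ_a^TJ_a=\frac1d\sum_i\Lambda_{ii}u_iu_i^T\otimes I\preceq\Big(\frac kd-\frac\eta2\Big)I.$$
So $\sum_aJ_a^T\otimes l_a$ is $\sqrt{k/d}$ times an isometry, while $\sum_aJ_a^T\otimes l_a^*$ has norm at most $\sqrt{k/d-\eta/2}$. Their sum is $J_{\rm free}^*$. Hence $J_{\rm free}J_{\rm free}^*\succeq s^2I$ with $s=\eta/4$.

Apply Proposition 3 to
$$X=\begin{pmatrix}I&J\\J^T&-I\end{pmatrix}.$$
By a Schur complement, $X_{\rm free}$ has no spectrum in $(-1,\sqrt{1+s^2})$. Here $\sigma\le1$, and $v^2\le2/d$ because $\|J\|_F\le\|z\|_F$. Since $\sqrt{1+\sigma_\ell(J)^2}$ is an eigenvalue of $X$, the choice $t=c\sqrt d$ proves the claim.

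Second, the law of $z$ is invariant under the orthogonal group of $\mathbb R^k$. So $\mathbb E\Pi_z=\bar B\otimes I$ with $0\preceq\bar B\preceq I$. Append any unit vector $u_{n+1}$ and an independent $z_{n+1}$, and replace $\Lambda$ by $\Lambda\oplus1$. The first step still applies. Thus, with probability at least $1/2$, the new row has distance $\|\Pi_z(u_{n+1}\otimes z_{n+1})\|\ge c$ from the span of the old rows. The mean square of this distance is $\frac kd\,u_{n+1}^T\bar Bu_{n+1}$. Hence $\bar B\succeq cI$.

Third, we have
$$\mathbb Ef(\Pi_z)^2=\mathbb E\operatorname{tr}\big[(A^TA\otimes F')\Pi_z(I\otimes F)\Pi_z\big].$$
The right side is an orthogonally invariant bilinear form on symmetric matrices, so it has the form (10). Three choices bound its coefficients:

- Orthogonal rank one $F,F'$ give $b\ge0$.
- The choice $F=F'=I$ gives $\alpha+kb\le1$.
- Equal rank one $F,F'$ and Jensen's inequality give $\alpha+b\ge\|A\bar B\|_F^2/q\ge c$.

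Thus $b\le1/(k-1)$ and $c/2\le\alpha\le1$.

Finally, by Lemma 3, $z\mapsto f(\Pi_z)$ is $C$-Lipschitz on $\{\sigma_\ell(J)\ge c\}$. A Lipschitz extension with values in $[0,d]$ has variance $O(1/d)$, by the Gaussian Poincaré inequality. It differs from $f(\Pi_z)$ with probability at most $e^{-cd}$. So $f(\Pi_z)$ also has variance $O(1/d)$, and Chebyshev's inequality completes the proof. ∎

### C. Proof of Proposition 1

We first note that w.h.p.
$$\#\{i:|\langle v,g_i\rangle|<d^{-10}\}<2d\quad\text{for every unit }v\in\mathbb R^d.\tag{11}$$
Indeed, on the event (3), a union bound over a $d^{-10}$-net and over sets of $2d$ indices bounds the failure probability by $(3d^{10})^dn^{2d}(d^{-9})^{2d}\to0$.

**Step 1: reduction to finitely many systems.** Fix $\rho$ and put $\omega=d^{-100}$. A pair of orthogonal subspaces of dimensions $q$ and $k$ is determined by the first subspace and the $\rho$-dimensional complement of their sum. So there is a deterministic family of at most $e^{C(m+\rho)d\log d}$ orthonormal frames $(U_1^0,U_2^0)$ such that every such pair has orthonormal bases $(U_1,U_2)$ within $\omega$ of a member.

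Fix a member. The vectors $y_i^0=(U_1^0)^Tg_i$ are independent of the vectors $z_i^0=(U_2^0)^Tg_i$. We condition on $y^0$, with $\max_i\|y_i^0\|\le2$. Let $\mathcal H$ be the span of the top $h$ right singular vectors of $\mathcal Y_{y^0}$. By Lemma 1 and a union bound, we may assume for all members that $\|\mathcal Y_{y^0}H\|\ge c\|H\|_F$ on $\mathcal H$. With a smaller $c$, this persists for all $y$ with $\max_i\|y_i-y_i^0\|\le2\omega$. For such $y$, the space $\mathcal R(y)=(\mathcal Y_y\mathcal H)^\perp$ has dimension $\ell$.

For such $y$ and $T\in\mathbb R^{q\times q}$ with $\|T\|=1$, put
$$w_i=\|Ty_i\|,\qquad u_i=Ty_i/w_i,\qquad\Omega=\{i:w_i<d^{-10}\},$$
and let $\Lambda$ be the projector onto $\operatorname{diag}(w)\mathcal R(y)$. Call $(y,T)$ *admissible* if all $w_i>0$, $|\Omega|<2d$, and $(u,\Lambda)$ is balanced.

Sort the admissible pairs into classes according to $\Omega$ and to $\omega$-approximations of $T$ and of $(u_i)_{i\in\Omega}$. There are at most $e^{Cmd\log d}$ classes. Two members of one class satisfy
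$$\max_i\|u_i-u_i'\|\le d^{-10},\qquad\Lambda-\Lambda'=\Lambda_1+\Lambda_2,\quad\operatorname{rank}\Lambda_1\le Cm,\quad\|\Lambda_2\|\le d^{-10}.\tag{12}$$
The bound on $u$ holds by construction on $\Omega$. Off $\Omega$ it follows from $\|Ty_i-T'y_i'\|=O(\omega)$.

If $h=0$, then $\Lambda=\Lambda'=I$. If $h>0$, then $d\le Cm$, and we replace every weight by its maximum with $d^{-10}$. This changes each of $\Lambda,\Lambda'$ by rank at most $2|\Omega|$. The spaces $\mathcal R(y)$ and $\mathcal R(y')$ have orthonormal bases at distance $O(d\omega)$, so the modified projectors differ by $O(d^{11}\omega)$. This proves (12).

Choose one representative in each nonempty class. The choice depends only on $y^0$. It can be made measurably, since the conditions are semialgebraic.

**Step 2: concentration.** Take $\omega$-nets inside $\mathcal A$ and inside the set of projectors of rank at most $\rho$, and also allow $F=I$. For each representative and each $A,F,F'$ in the nets, let $\mathcal G$ be the set in Lemma 4. By Gaussian isoperimetry, $z^0$ is within Frobenius distance $t$ of $\mathcal G$, except with probability $e^{-dt^2/2}$. Take
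$$t^2=C(m+\rho)\log d$$
with $C$ large. A union bound shows that w.h.p. this holds for all these choices, all frames and all $\rho$. We now fix a dictionary with all the above properties.

**Step 3: construction of $W$.** Let $P,V,F$ be given. Assume for now that any $q$ of the vectors $Pg_i$ are linearly independent. Choose bases $U_1$ of the row space of $P$ and $U_2$ of $V$, within $\omega$ of a frame from Step 1. Write
$$P=P_1U_1^T,\qquad y_i=U_1^Tg_i,\qquad z_i=U_2^Tg_i,$$
and identify $V$ with $\mathbb R^k$ through $U_2$.

By (3), $\|P\|_F^2\le8d$. So at most $\eta q$ singular values of $P_1$ exceed $\sqrt{8d/(\eta q)}$. Shrinking them gives $0\prec A_0\preceq I$ with $\operatorname{rank}(I-A_0)\le\eta q$ and $\|A_0P_1\|\le C\sqrt{d/q}$.

Apply Lemma 2 to $x_i=A_0P_1y_i$, $\mathcal R(y)$ and $\kappa=k-\eta d$. Put
$$A=A_0\Gamma^{1/2},\qquad T=A^TP_1.$$
By (9), $\operatorname{rank}(I-\Gamma)\le(1-5\eta)q$. So $A$ is the identity on a subspace of dimension at least $4\eta q$, and $A\in\mathcal A$. Also $\|T\|\le C\sqrt{d/q}$. If $v$ is a top right singular vector of $T$, then $\|Ty_i\|\ge\|T\||\langle U_1v,g_i\rangle|$. By (11), the pair $(y,T/\|T\|)$ is therefore admissible.

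Let $J=J(u,\Lambda,z)$ be the corresponding map. Let $\Pi$ project onto a subspace of $\ker J$ of dimension $qk-\ell$. Put $B=\Pi(GF)$, where $G$ is a standard Gaussian $q\times k$ matrix.

The equation $JB=0$ says that the vector $((Ty_i)^TBz_i)_i$ is orthogonal to $\mathcal R(y)$. So there is a unique $H\in\mathcal H$, linear in $B$, with
$$y_i^THy_i+2(Ty_i)^TBz_i=0\quad\text{for all }i.\tag{13}$$
Define
$$W=\tfrac12P_1^{-T}HU_1^T+ABU_2^T.$$
The left side of (13) equals $2\langle Pg_i,Wg_i\rangle$, so (a) holds.

**Step 4: proof of (b).** We claim that $\|H\|_F\le C\|B\|_F$. If $h=0$, then $H=0$. Otherwise $\|T\|\le C$. The matrix $U_1T^TBU_2^T$ has trace zero, so
$$(Ty_i)^TBz_i=\|g_i\|^2\langle Q_i,U_1T^TBU_2^T\rangle.$$
The claim follows from (13), the bound $\|K\|\le C$ and the lower bound for $\mathcal Y_y$ on $\mathcal H$.

Together with $\|P\mathbf d_i\|<2$, this shows that $\mathbf d_i^T(P^TW+W^TP)\mathbf d_j$ is a linear functional of $B\in\ker J$ of norm at most $C$. The covariance of $B$ is at most $I$, so (b) holds.

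**Step 5: proof of (c).** Let $F'$ be a projector of rank at most $\rho$ with range in $V$. Then
$$\mathbb E\operatorname{tr}(WF'W^T)=\mathbb E\|ABF'\|_F^2=f(\Pi)^2.$$
Let $(u',\Lambda')$ come from the representative of our class, and round $A,F,F'$ to the nets. Lemma 4 gives $\alpha$ and $b$, which do not depend on $F'$. Step 2 gives $z'\in\mathcal G$ with $\|z-z'\|_F\le t+1$.

By (12), $J-J(u',\Lambda',z')$ is the sum of a map of rank at most $Cm$ and a map of Frobenius norm at most $t+2$. So Lemma 3 gives $\|\Pi-\Pi_{z'}\|_F\le Ct$. Hence $f(\Pi)$ is within $Ct$ of the square root of (10). Both numbers are at most $\sqrt{q\rho}$, and rounding changes their squares by $O(d^3\omega)$. With $\alpha'=b\dim F$, we get
$$\Big|\tfrac1q\mathbb E\operatorname{tr}(WF'W^T)-\alpha\operatorname{tr}(FF')-\alpha'\operatorname{tr}F'\Big|\le Ct\sqrt{\rho/q}\le\delta_\rho\,\rho/2.$$
A projector of any rank $r$ is a sum of at most $r/\rho+1$ such projectors, so its error is at most $\delta_\rho(r+\rho)/2$. Integrating over the spectral projectors of the positive and negative parts of $S$ proves (c).

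**Step 6: general $P$.** Almost surely any $q$ of the $g_i$ are linearly independent. Each $q\times q$ minor of $[POg_1,\dots,POg_n]$ is then a nonzero analytic function of $O\in SO(d)$. So Steps 3–5 apply to $(PO,O^TVO,O^TFO)$ along a sequence $O\to I$.

The covariances of $W$ stay bounded, because $\|P_1^{-1}\|$ does not change. Pass to a subsequence on which they converge, together with $\alpha$ and $\alpha'$. Properties (a)–(c) hold in the limit. ∎

### D. Proof of Proposition 2

Condition on the directions $\mathbf d_i$ and on $1/2\le\|g_i\|\le2$ for all $i$. Then $\|g_i\|^{-2}=r+e_i$, where $r$ is deterministic and $|r-1|\le C/\sqrt d$. The $e_i$ are independent, centered and subgaussian with parameter $C/\sqrt d$.

Since $n=o(d^2)$, (3) gives $K\succeq I/2$. Define
$$Q_i'=\sum_j(K^{-1})_{ij}Q_j,\qquad Y_0=rI+\sum_ie_iQ_i'.$$
Then $\mathbf d_i^TQ_j'\mathbf d_i=\langle Q_i,Q_j'\rangle=\delta_{ij}$, so $g_i^TY_0g_i=1$.

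The $Q_i'$ have Gram matrix $K^{-1}$, of norm at most 2. Also $\sum_i(Q_i')^2\preceq4\sum_iQ_i^2\preceq CmI$. By symmetrization and the contraction principle [21, Chapter 4], the expected norm of $\sum_ie_iQ_i'$ is at most $C/\sqrt d$ times that of the sum with standard Gaussian coefficients. Proposition 3 now gives
$$\mathbb E\|Y_0-I\|\le C\,\frac{\sqrt m+\log^{3/2}d}{\sqrt d}\le C\sqrt{m/d}.$$
As $m/d\to0$, Markov's inequality gives (5) w.h.p.

Finally, $\sum_l(\mathbf d_i^TQ_l'\mathbf d_j)^2\le2$. So $\sum_le_l\,\mathbf d_i^TQ_l'\mathbf d_j$ is subgaussian with parameter $C/\sqrt d$. A union bound and the bound on $\mu(D)$ in (3) give the last claim. ∎

## References

[1] C. Lu, H. Li and Z. Lin, "Optimized projections for compressed sensing via direct mutual coherence minimization," arXiv:1508.03117.

[2] D. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.* 100, 2003.

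[3] M. Elad, "Optimized projections for compressed sensing," *IEEE Trans. Signal Process.* 55, 2007.

[4] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.* 13, 1995.

[5] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.* 23, 1998.

[6] F. Alizadeh, J.-P. Haeberly and M. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Math. Program.* 77, 1997.

[7] N. Boumal, V. Voroninski and A. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.* 73, 2020.

[8] S. Du and J. Lee, "On the power of over-parametrization in neural networks with quadratic activation," arXiv:1803.01206.

[9] J. Saunderson, P. Parrilo and A. Willsky, "Diagonal and low-rank decompositions and fitting ellipsoids to random points," *IEEE CDC*, 2013.

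[10] A. Bandeira, A. Maillard, S. Mendelson and E. Paquette, "Fitting an ellipsoid to a quadratic number of random points," arXiv:2307.01181.

[11] T. Misiakiewicz and G. Wen, "The sharp SAT/UNSAT phase transition in random ellipsoid fitting," arXiv:2608.10184.

[12] S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu, "Sharp phase transition for ellipsoid fitting," arXiv:2608.12415.

[13] F. Koehler and Y. Sohn, "Universality and sharp thresholds for ellipsoid fitting," arXiv:2608.27372.

[14] A. Montanari and E. Subag, "On Smale's 17th problem over the reals," arXiv:2405.01735.

[15] V. Jain, "The sharp dimension bound in the Johnson–Lindenstrauss lemma," arXiv:2608.13782.

[16] L. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory* 20, 1974.

[17] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.* 134, 1998.

[18] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.* 65, 2002.

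[19] A. Bandeira, M. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.* 234, 2023; numbering as in arXiv:2108.06312.

[20] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT* 12, 1972.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
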